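\documentclass[a4paper,11pt]{article}
\usepackage{amssymb,amsmath,amsthm,a4wide}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{{\cal B}}
\newcommand{\A}{{\cal A}}
\newcommand{\Lag}{{\cal L}}
\newcommand{\Gr}{{\rm gph\,}}
\newcommand{\proj}{{\rm proj}}
\newcommand{\xb}{\bar x}
\newcommand{\yb}{\bar y}
\newcommand{\zb}{\bar z}
\newcommand{\lb}{\bar\lambda}
\newcommand{\Lb}{\bar\Lambda}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\dist}[1]{{\rm d}(#1)}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{algorithm}{Algorithm}

\begin{document}
\title{Calmness at almost every multiplier and Newton's method for mathematical programs with equilibrium constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
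\maketitle

\begin{abstract}
We consider mathematical programs with equilibrium constraints whose lower level multipliers are not unique. The metric subregularity constraint qualification (MSCQ) may hold for the generalized equation form of such a program while the KKT reformulation violates even the Guignard condition at every multiplier. We prove that MSCQ and quadratic growth are nevertheless enough for fast computation. The minimizer is given by a nonsingular solution of an explicit smooth square system, which can be set up at any nearby point, and so Newton's method converges quadratically. We also give conditions under which calmness passes from the generalized equation to the KKT system at almost every multiplier. In particular, in a nonlinear program with MSCQ and quadratic growth, almost every Lagrange multiplier is noncritical.
\end{abstract}

\section{Introduction}
Mathematical programs with equilibrium constraints (MPECs) model decisions that have to anticipate the reaction of a system in equilibrium \cite{LPR}. We study them in the form
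\[
\mbox{(MPEC)}\qquad \min_{x,y}\ F(x,y)\quad\mbox{s.t.}\quad 0\in\phi(x,y)+\widehat N_\Gamma(y),\quad G(x,y)\le 0,
\]
where $\Gamma:=\{y\in\R^m\mid g(y)\le0\}$ and $\widehat N_\Gamma$ is the regular normal cone. The mappings $F,\phi,G$ from $\R^n\times\R^m$ into $\R,\R^m,\R^p$ are $C^1$, and $g:\R^m\to\R^q$ is $C^2$. Most numerical methods work instead with the KKT reformulation
\[
\mbox{(MPCC)}\qquad \min_{x,y,\lambda}\ F(x,y)\quad\mbox{s.t.}\quad
\begin{array}[t]{l}\phi(x,y)+\nabla g(y)^T\lambda=0,\\ 0\le\lambda\perp g(y)\le0,\quad G(x,y)\le0.\end{array}
\]

When $\lambda$ is not unique, (MPCC) has two known defects. It can have local minimizers that are not local minimizers of (MPEC) \cite{DD,BM}, and it can lose its constraint qualifications. Adam, Henrion and Outrata \cite{AHO} showed that calmness of the two constraint systems is equivalent if $g$ is affine or satisfies a full rank condition, but that in general (MPEC) can be calm while (MPCC) is calm at no multiplier. Gfrerer and Ye \cite{GY} found a verifiable condition for calmness of (MPEC), or equivalently for the metric subregularity constraint qualification (MSCQ). They also gave an example with convex $\Gamma$ in which this condition holds and the Guignard condition for (MPCC) fails at every multiplier. They recommend solving (MPEC) directly. Optimality conditions for this form were developed in \cite{GY20,BGYZZ26}.

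Two questions remain: how much of the regularity of (MPEC) survives in (MPCC), and whether MSCQ is of any use for computing a solution rapidly. The local convergence theory of Newton-type methods for complementarity constraints rests on MPCC-LICQ or related conditions \cite{FLRS,IS08,HMW,Nur}, or on an error bound for a stationarity system \cite{GLY}. But MPCC-LICQ always fails when $\lambda$ is not unique \cite[Corollary 1]{GY}. There is a gap even for ordinary nonlinear programs. Methods for degenerate programs need the second-order sufficient condition at one multiplier, or at least a noncritical multiplier; see \cite{IS04,Wright,ISbook}. Quadratic growth does not imply the first condition, and as far as we know it has not been shown to imply the second. Under quadratic growth and the Mangasarian--Fromovitz condition (MFCQ), Anitescu \cite{Ani} obtained convergence of order $3/2$ with nonconvex quadratically constrained subproblems.

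Our main result, Theorem \ref{ThNewton}, answers the second question. If MSCQ holds for the lower level constraints and for (MPEC), then every local minimizer with quadratic growth can be computed with quadratic convergence, at the cost of one linear system of order at most $2(n+m)$ per step. We assume no constraint qualification for (MPCC), no constant rank condition and no strict complementarity, and $g$ may depend on $x$. The derivatives used are those that Newton's method for (MPCC) would use. The method is local and involves a tolerance for deciding which numbers are zero. The same approach gives quadratic convergence for strongly metrically subregular generalized equations of the above type, and for nonlinear and semidefinite programs under the no-gap second-order condition alone.

The first question is treated in Theorems \ref{ThMPCC} and \ref{ThOpt}. Under strict complementarity and a strict feasibility condition on $G$, the two defects turn out to be linked. If (MPCC) creates no false local minimizers, then it inherits MSCQ at almost every multiplier. For isolated stationary points of nonlinear programs the same conclusion holds without strict complementarity. Examples show that the exceptional multipliers can include all extreme points and the multiplier of least norm, and that the conclusion can fail when both symmetry and strict complementarity are absent.

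We build on the tangent cone formula and the multiplier bounds of \cite{GY}. Our tools include a version of Bertini's theorem for quadratic forms on cones and a fixed point lemma derived from resolution of singularities. The reduction of a degenerate program to a regular equality system has precedents in \cite{IS04,Wright}, and the use of tolerances follows \cite{FFK}. Equations that express a rank deficiency, and random coefficients, are familiar from deflation for singular polynomial systems \cite{LVZ}.

Section 2 collects definitions and auxiliary results. Section 3 deals with calmness of (MPCC), and Section 4 with Newton's method for (MPEC).

We write $z=(x,y)$ for points and $d=(u,v)$ for directions. The closed unit ball is $\B$. For a set $C$, the symbols $\dist{\cdot,C}$, $\proj_C$, $T_C$ and $C^\circ$ denote the distance, the projection, the contingent cone and the polar cone. The positive part of a vector $b$ is $b_+$. An index set used as a subscript selects components or rows. A mapping is $C^{k,1}$ if its $k$th derivative is locally Lipschitz. The letter $c$ stands for positive constants that may change from line to line.

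\section{Basic definitions and preliminary results}
We refer to \cite{RW,DR} for background on variational analysis.

\begin{definition}
Let $M$ be a set-valued mapping with $0\in M(\zb)$. It is {\em metrically subregular} at $(\zb,0)$ if $\dist{z,M^{-1}(0)}\le c\,\dist{0,M(z)}$ for all $z$ near $\zb$. We then say that {\em MSCQ} holds at $\zb$ for the system $0\in M(z)$. If $\zb$ is also isolated in $M^{-1}(0)$, then $M$ is {\em strongly metrically subregular} at $(\zb,0)$.
\end{definition}

Let $\Omega$ and $\widetilde\Omega$ be the feasible sets of (MPEC) and (MPCC), and put $\Lag(z,\lambda):=\phi(z)+\nabla g(y)^T\lambda$. MSCQ for (MPEC) refers to the mapping
\[M(z):=\big(\phi(z)+\widehat N_\Gamma(y)\big)\times\big(G(z)-\R^p_-\big).\]
MSCQ for (MPCC) at $(\zb,\lb)$ means that $\dist{(z,\lambda),\widetilde\Omega}\le c\,r(z,\lambda)$ near this point, where
\[r(z,\lambda):=\norm{\Lag(z,\lambda)}+\norm{\min\{\lambda,-g(y)\}}+\norm{G(z)_+}.\]

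\begin{definition}[cf. \cite{BGYZZ23,BGYZZ26}]
Let $\zb$ be feasible for the problem of minimizing a $C^1$ function $f$ subject to $0\in M(z)$. {\em Quadratic growth} holds at $\zb$ if $f(z)-f(\zb)\ge\beta\norm{z-\zb}^2$ for some $\beta>0$ and all feasible $z$ near $\zb$. The point $\zb$ is an {\em essential local minimizer of second order} if, for some $\beta>0$,
\[\max\{f(z)-f(\zb),\ \dist{0,M(z)}\}\ge\beta\norm{z-\zb}^2\quad\mbox{for all $z$ near $\zb$.}\]
\end{definition}

The second property fails exactly when there are $z_k\to\zb$ such that, with $t_k:=\norm{z_k-\zb}>0$,
\begin{equation}\label{EqBadSeq}
f(z_k)\le f(\zb)+o(t_k^2),\qquad \dist{0,M(z_k)}=o(t_k^2).
\end{equation}
Under MSCQ such points can be made feasible by moving them by $o(t_k^2)$. Hence MSCQ and quadratic growth imply that $\zb$ is an essential local minimizer of second order. So do the second-order sufficient conditions of \cite{BGYZZ23,BGYZZ26}.

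For $z\in\Omega$ we put $H_\lambda(y):=\nabla^2(\lambda^Tg)(y)$ and
\begin{gather*}
\Lambda(z):=\{\lambda\ge0\mid\Lag(z,\lambda)=0,\ \lambda^Tg(y)=0\},\qquad K(z):=T_\Gamma(y)\cap\{\phi(z)\}^\perp,\\
\Lambda(z;v):=\mathop{\rm arg\,max}\{v^TH_\lambda(y)v\mid\lambda\in\Lambda(z)\}.
\end{gather*}
At the reference point $\zb\in\Omega$ we abbreviate these objects to $H_\lambda$, $\Lb$, $K$ and $\Lb(v)$. The formula in the next theorem goes back to \cite{GO16,CH}.

\begin{theorem}[{\cite[Theorem 4, Lemma 2, Proposition 6]{GY}}]\label{ThTan}
Let MSCQ hold for $g(y)\le0$ at $\yb$. There is $R>0$ such that, for all $z\in\Omega$ near $\zb$, the set $\Lambda(z;v)\cap R\B$ is nonempty for every $v\in K(z)$, and
\begin{equation}\label{EqTan}
T_{\Gr\widehat N_\Gamma}(y,-\phi(z))=\{(v,H_\lambda(y)v+v^*)\mid v\in K(z),\ \lambda\in\Lambda(z;v),\ v^*\in N_{K(z)}(v)\}.
\end{equation}
If $\Lambda(z)$ contains a vector with all components positive, then $K(z)=\ker\nabla g(y)$.
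\end{theorem}

In this situation $\Gr\widehat N_\Gamma$ and $\Omega$ are locally closed. Put $P(z):=(y,-\phi(z),G(z))$ and $D:=\Gr\widehat N_\Gamma\times\R^p_-$. The tangent cone to $D$ is the product of the tangent cones to its two factors \cite[Proposition 1]{GY}.

\begin{proposition}\label{PropDir}
Let MSCQ hold for $g(y)\le0$ at $\yb$ and for (MPEC) at $\zb$. Then for all $z\in\Omega$ near $\zb$ and all $d$,
\[\liminf_{t\downarrow0}t^{-1}\dist{z+td,\Omega}\le c\,\dist{\nabla P(z)d,T_D(P(z))}.\]
In particular $T_\Omega(\zb)=\{d\mid\nabla P(\zb)d\in T_D(P(\zb))\}$.
\end{proposition}
\begin{proof}
By \cite[Proposition 3]{GY} we have $\dist{\cdot,\Omega}\le c\,\dist{P(\cdot),D}$ near $\zb$. At a point of a set, the lower directional derivative of the distance function is the distance to the tangent cone \cite[Example 8.53]{RW}.
\end{proof}

\begin{definition}
A property holds for {\em almost every} point of a convex set if it holds outside the zero set of a polynomial that does not vanish identically on the set.
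\end{definition}
The remaining points form a relatively open and dense subset of full relative measure. We need two facts about affine families of matrices. For $K=\R^m$ the first one is Bertini's theorem for a linear system of quadrics.

\begin{lemma}\label{LemBertini}
Let $K\subset\R^m$ be a closed convex semialgebraic cone, and let $Q(\lambda)$ be a symmetric matrix depending affinely on $\lambda$ in a finite-dimensional affine space $E$. For almost every $\lambda\in E$, each solution $v$ of $0\in Q(\lambda)v+N_K(v)$ satisfies $v^TQ(\lambda')v=0$ for all $\lambda'\in E$.
\end{lemma}
\begin{proof}
Since $K$ is a cone, each solution satisfies $v^TQ(\lambda)v=0$. Fix a direction $\mu\ne0$ of $E$ and put $Q':=Q(\lambda+\mu)-Q(\lambda)$, which does not depend on $\lambda$. Let $Z_\mu$ be the set of those $\lambda$ that admit a solution with $v^TQ'v\ne0$. This set is semialgebraic.

Partition $K$ into finitely many $C^\infty$ manifolds \cite{BCR}. Fix $\lambda^0\in E$ and suppose that $\lambda=\lambda^0+s\mu\in Z_\mu$, with a corresponding solution $v$ in the manifold $X$. The tangent space to $X$ at $v$ is a subspace contained in $T_K(v)$, so it is orthogonal to $Q(\lambda)v$. Hence $v$ is a critical point, with value $s$, of the function
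\[w\mapsto-\frac{w^TQ(\lambda^0)w}{w^TQ'w}=s-\frac{w^TQ(\lambda)w}{w^TQ'w}\qquad\mbox{on }\{w\in X\mid w^TQ'w\ne0\}.\]
This function does not depend on $s$. By Sard's theorem, $Z_\mu$ meets each line parallel to $\mu$ in a null set. So $Z_\mu$ is a semialgebraic null set, and it lies in a proper algebraic subset of $E$. It remains to let $\mu$ run through a basis of the directions of $E$.
\end{proof}

Without symmetry we use a topological argument. It relies on the following case of Hironaka's elimination of indeterminacy \cite{Hir,Kol}. Let $\omega:E\to V$ be a nonzero polynomial mapping between finite-dimensional real vector spaces, and put $U:=\{\omega\ne0\}$. Then there are a smooth manifold $X$ without boundary and a proper smooth mapping $\pi:X\to E$ with these properties: $\pi^{-1}(U)$ is dense in $X$, $\pi$ maps it diffeomorphically onto $U$, and the line spanned by $\omega\circ\pi$ extends to a continuous mapping from $X$ into the projective space of $V$.

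\begin{lemma}\label{LemFix}
Let $E\subset\R^q$ be an affine subspace, and let $\Lambda_0\subset E$ be nonempty, compact and convex. Let $\A(\lambda):V\to V'$ be a linear mapping between Euclidean spaces that depends affinely on $\lambda\in E$, and let $\theta:V\to\R^q$ be continuous and even. If $\A(\lambda)$ is injective for no $\lambda\in E$, then there are $\lambda\in\Lambda_0$ and a unit vector $d\in V$ with
\[\A(\lambda)d=0,\qquad \theta(d)^T\lambda=\max_{\lambda'\in\Lambda_0}\theta(d)^T\lambda'.\]
\end{lemma}
\begin{proof}
We may assume that $E$ is a linear subspace of positive dimension. The columns of $\A(\lambda)$ are linearly dependent over the field of rational functions. So there is a nonzero polynomial mapping $\omega$ with $\A(\lambda)\omega(\lambda)\equiv0$. Take $X$ and $\pi$ as above, and let $\pm d(\xi)$ be the unit vectors of the line attached to $\xi\in X$. By density, $\A(\pi(\xi))d(\xi)=0$ on all of $X$. Since $\theta$ is even,
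\[\Theta(\xi):=\proj_{\Lambda_0}\big(\pi(\xi)+\theta(d(\xi))\big)\]
is a well-defined, continuous and bounded mapping from $X$ into $E$. Thus $\pi-s\Theta$, $0\le s\le1$, is a proper homotopy. Each point of $U$ is a regular value of $\pi$ with exactly one preimage, so the degree modulo 2 of $\pi$ is 1. The same is then true of $\pi-\Theta$, which therefore has a zero $\xi$. The pair $\lambda=\pi(\xi)$, $d=d(\xi)$ has the required properties.
\end{proof}

\section{Calmness of problem (MPCC) at almost every multiplier}
If $g_i(\yb)<0$, then $|\lambda_i|\le r(z,\lambda)$ near every point $(\zb,\lb)\in\widetilde\Omega$. So inactive constraints have no influence on MSCQ, and in this section we assume $g(\yb)=0$ and $G(\zb)=0$.

\begin{definition}
The multipliers {\em persist} at $\zb$ if, for every $\lambda\in\Lb$, we have $\dist{\lambda,\Lambda(z)}\to0$ as $z\to\zb$ within $\Omega$.
\end{definition}
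This property is automatic when $\zb$ is isolated in $\Omega$. In general it expresses that (MPCC) creates no false local minimizers over $\zb$. Statements of this kind appear in \cite{BM,LKB}, and we include the short proof.

\begin{proposition}\label{PropPersist}
The multipliers persist at $\zb$ if and only if, for every smooth $F$ and every $\lambda\in\Lb$, local optimality of $(\zb,\lambda)$ for (MPCC) implies local optimality of $\zb$ for (MPEC).
\end{proposition}
\begin{proof}
Under persistence, every sequence $z_k\to\zb$ in $\Omega$ lifts to a sequence in $\widetilde\Omega$ that tends to $(\zb,\lambda)$. This gives one implication. Conversely, suppose that $z_k\to\zb$ in $\Omega$ and $\dist{\lambda,\Lambda(z_k)}>\varepsilon>0$. The projection of $\widetilde\Omega\cap((\zb,\lambda)+\varepsilon\B)$ to the $z$-space is compact and contains no $z_k$. Take for $F$ a smooth nonpositive function that vanishes exactly on this set.
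\end{proof}

\begin{theorem}\label{ThMPCC}
Let MSCQ hold for $g(y)\le0$ at $\yb$ and for (MPEC) at $\zb$. Assume that some multiplier in $\Lb$ is strictly complementary, and that some $\hat d\in T_\Omega(\zb)$ satisfies $\nabla G_i(\zb)\hat d<0$ for all active upper level constraints, if there are any. If the multipliers persist at $\zb$, then MSCQ holds for (MPCC) at $(\zb,\lb)$ for almost every $\lb\in\Lb$.
\end{theorem}
\begin{proof}
Since $\Lb$ contains a positive vector, $\dim\Lb=\dim\ker\nabla g(\yb)^T$. Let $z\in\Omega$ be near $\zb$. By persistence, $\Lambda(z)$ contains a positive vector and $\dim\Lambda(z)\ge\dim\Lb$. Hence
\begin{equation}\label{EqRank}
g(y)=0,\qquad{\rm rank\,}\nabla g(y)={\rm rank\,}\nabla g(\yb),\qquad K(z)=\ker\nabla g(y).
\end{equation}
Let $\Pi(z)$ be the orthogonal projector onto $K(z)$. By \eqref{EqRank}, $\Pi(z)\to\Pi(\zb)$ as $z\to\zb$ in $\Omega$. Moreover $\phi(z)$ lies in the range of $\nabla g(y)^T$, and so
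\begin{equation}\label{EqPiL}
\Pi(z)\Lag(z,\lambda)=0\quad\mbox{for all }\lambda\in\R^q.
\end{equation}
For $d=(u,v)\in\R^n\times K$ put $\A(\lambda)d:=\Pi(\zb)(\nabla\phi(\zb)d+H_\lambda v)$, and define
\[L:=\bigcap_{\lambda\in\Lb}\ker\A(\lambda),\qquad T_0:=\{d\in\R^n\times K\mid\A(\lambda)d=0\mbox{ for some }\lambda\in\Lb(v)\}.\]
By Theorem \ref{ThTan} and Proposition \ref{PropDir}, $T_\Omega(\zb)=\{d\in T_0\mid\nabla G(\zb)d\le0\}$.

{\em Step 1: $T_0\subset L$.} Let $\zb+t_kd_k\in\Omega$ with $t_k\downarrow0$ and $d_k\to d$, and let $\lambda\in\Lb$. Dividing \eqref{EqPiL} by $t_k$ and passing to the limit gives $\A(\lambda)d=0$. Thus $T_\Omega(\zb)\subset L$, and in particular $\hat d=(\hat u,\hat v)\in L$. Consequently $(H_\lambda-H_{\lambda'})\hat v\perp K$ for all $\lambda,\lambda'\in\Lb$, so that $\Lb(v+s\hat v)=\Lb(v)$ for $v\in K$ and $s\in\R$. If now $d\in T_0$, then $d+s\hat d\in T_0$. For large $s$ this vector belongs to $T_\Omega(\zb)\subset L$. Hence $d\in L$.

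{\em Step 2: $\ker\A(\lambda)=L$ for almost every $\lambda\in\Lb$.} Let $V$ be the orthogonal complement of $L$ in $\R^n\times K$, and let $E$ be the affine hull of $\Lb$. We may assume $V\ne\{0\}$. Suppose that $\A(\lambda)$ is injective on $V$ for no $\lambda\in E$. Apply Lemma \ref{LemFix} with
\[\Lambda_0:=\Lb\cap R\B,\qquad\theta(d):=\big(v^T\nabla^2g_i(\yb)v\big)_{i=1}^q.\]
By Theorem \ref{ThTan}, a maximizer over $\Lambda_0$ belongs to $\Lb(v)$. We obtain a unit vector in $V\cap T_0$, contrary to Step 1. So the restriction of $\A(\lambda)$ to $V$ has a minor of order $\dim V$ that is a nonzero polynomial on $E$, and the claim follows.

For the rest of the proof fix $\lb\in\Lb$ with $\lb>0$ and $\ker\A(\lb)=L$. Almost every multiplier has these properties. Near $(\zb,\lb)$ we have $\min\{\lambda,-g(y)\}=-g(y)$.

{\em Step 3: $\dist{z,\Omega}\le c\,r(z,\lambda)$ near $(\zb,\lb)$.} Otherwise there are $(z_k,\lambda_k)\to(\zb,\lb)$ with $s_k:=\dist{z_k,\Omega}>0$ and $r(z_k,\lambda_k)=o(s_k)$. Let $z_k'\in\Omega$ be nearest to $z_k$, and put $d_k=(u_k,v_k):=(z_k-z_k')/s_k$. Along a subsequence, $d_k\to d=(u,v)$ and the set $J:=\{i\mid G_i(z_k')=0\}$ is constant. Compare the values of $g$, $G_J$ and $\Pi(z_k')\Lag(\cdot,\lambda_k)$ at $z_k$ and at $z_k'$, using \eqref{EqRank} and \eqref{EqPiL}. After division by $s_k$ we obtain
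\[v\in K,\qquad\nabla G_J(\zb)d\le0,\qquad\A(\lb)d=0.\]
Hence $d\in L$. Put $v_k':=\Pi(z_k')v$, so that $v_k'\to v$, and choose $\mu_k\in\Lambda(z_k';v_k')\cap R\B$. We may assume $\mu_k\to\mu\in\Lb$. By \eqref{EqTan}, the distance from $\nabla P(z_k')d_k$ to $T_D(P(z_k'))$ is at most
\[\norm{v_k-v_k'}+\norm{\Pi(z_k')(\nabla\phi(z_k')d_k+H_{\mu_k}(y_k')v_k')}+\norm{(\nabla G_J(z_k')d_k)_+},\]
which tends to $\norm{\A(\mu)d}=0$. On the other hand, $\dist{z_k'+td_k,\Omega}=t$ for $0\le t\le s_k$. This contradicts Proposition \ref{PropDir}.

{\em Step 4.} Given $(z,\lambda)$ near $(\zb,\lb)$, let $z'\in\Omega$ be nearest to $z$. By Step 3, $\norm{z'-z}+\norm{\Lag(z',\lambda)}\le c\,r(z,\lambda)$. The linear equation $\Lag(z',\cdot)=0$ is solvable, and by \eqref{EqRank} the pseudoinverse of $\nabla g(y')^T$ stays bounded. So there is a solution $\lambda'$ with $\norm{\lambda'-\lambda}\le c\,r(z,\lambda)$. It is positive and $g(y')=0$, whence $(z',\lambda')\in\widetilde\Omega$.
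\end{proof}

The counterexample \cite[Example 1]{GY} satisfies every assumption of Theorem \ref{ThMPCC} except persistence. Its failure of constraint qualifications is thus accounted for by the loss of multipliers at nearby feasible points.

We turn to the generalized equation without $x$ and $G$. If it comes from an optimization problem and its solution is isolated, strict complementarity is not needed. The proof works for
\[\Gamma=\{y\mid g(y)\in C\},\qquad g(\yb)=0,\]
where $C$ is any closed convex semialgebraic cone. Besides $C=\R^q_-$, this includes the reduced forms of second-order cone and semidefinite constraints \cite[Section 3.4.4]{BS}. We now have
\[\Lb=\{\lambda\in C^\circ\mid\Lag(\yb,\lambda)=0\},\qquad r(y,\lambda)=\norm{\Lag(y,\lambda)}+\norm{g(y)-\proj_C(g(y)+\lambda)}.\]
Under MSCQ for $g(y)\in C$, the set $\Lb$ is nonempty, $K=\{v\mid\nabla g(\yb)v\in C,\ \phi(\yb)^Tv=0\}$, and the inclusion $\supset$ in \eqref{EqTan} holds at $\yb$; see \cite[Proposition 2.1, Theorem 3.3]{GM}.

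\begin{theorem}\label{ThOpt}
Let MSCQ hold for $g(y)\in C$ at $\yb$. Assume that $\phi+\widehat N_\Gamma$ is strongly metrically subregular at $(\yb,0)$ and that $\nabla\phi(\yb)$ is symmetric. Then for almost every $\lb\in\Lb$,
\begin{equation}\label{EqNoncrit}
0\in(\nabla\phi(\yb)+H_{\lb})v+N_K(v)\quad\Longrightarrow\quad v=0.
\end{equation}
If $C$ is polyhedral or $\Lb$ meets the relative interior of $C^\circ$, then every such $\lb$ satisfies
\begin{equation}\label{EqEB}
\norm{y-\yb}+\dist{\lambda,\Lb}\le c\,r(y,\lambda)\quad\mbox{for all $(y,\lambda)$ near $(\yb,\lb)$.}
\end{equation}
\end{theorem}
For $C=\R^q_-$, condition \eqref{EqNoncrit} says that $\lb$ is {\em noncritical}. The passage from noncriticality to \eqref{EqEB} is known \cite{ISbook,MS} and is proved here for completeness.
\begin{proof}
Apply Lemma \ref{LemBertini} to $Q(\lambda)=\nabla\phi(\yb)+H_\lambda$ on the affine hull of $\Lb$. For almost every $\lb$ and every solution $v$ of the inclusion in \eqref{EqNoncrit}, the function $\lambda\mapsto v^TH_\lambda v$ is constant on $\Lb$. Hence $\lb\in\Lb(v)$, and so $(v,-\nabla\phi(\yb)v)$ is tangent to $\Gr\widehat N_\Gamma$ at $(\yb,-\phi(\yb))$. Strong metric subregularity forces $v=0$ \cite[Theorem 4E.1]{DR}.

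Under either additional assumption, $\dist{\hat\lambda,\Lb}\le c\norm{\Lag(\yb,\hat\lambda)}$ for $\hat\lambda$ in any bounded subset of $C^\circ$. This follows from Hoffman's lemma or from \cite[Corollary 3]{BBL}, respectively. Given $(y,\lambda)$, put $b:=\proj_C(g(y)+\lambda)$ and $\hat\lambda:=g(y)+\lambda-b$. Then
\[\hat\lambda\in C^\circ,\qquad\hat\lambda^Tb=0,\qquad\norm{\hat\lambda-\lambda}=\norm{g(y)-b}\le r(y,\lambda).\]
So both $\lambda$ and $\hat\lambda$ lie within $c(\norm{y-\yb}+r(y,\lambda))$ of $\Lb$, and it suffices to bound $\norm{y-\yb}$.

Suppose that $(y_k,\lambda_k)\to(\yb,\lb)$ with $t_k:=\norm{y_k-\yb}>0$ and $r(y_k,\lambda_k)=o(t_k)$. Define $b_k,\hat\lambda_k$ as above and put $\lambda_k':=\proj_{\Lb}(\hat\lambda_k)$. Along a subsequence, $(y_k-\yb)/t_k\to v\ne0$ and $(\hat\lambda_k-\lambda_k')/t_k\to\mu$. From $b_k/t_k\to\nabla g(\yb)v$ and $\hat\lambda_k^Tb_k=0$ we get $v\in K$. From $\Lag(y_k,\hat\lambda_k)-\Lag(\yb,\lambda_k')=o(t_k)$ we get
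\[(\nabla\phi(\yb)+H_{\lb})v+\nabla g(\yb)^T\mu=0.\]
For $w\in K$ we have $(\hat\lambda_k-\lambda_k')^T\nabla g(\yb)w=\hat\lambda_k^T\nabla g(\yb)w\le0$, while $(\hat\lambda_k-\lambda_k')^Tb_k\ge0$. In the limit these inequalities give $\nabla g(\yb)^T\mu\in N_K(v)$, which contradicts \eqref{EqNoncrit}.
\end{proof}

Let $f$ be a $C^2$ function with quadratic growth on $\Gamma$ at $\yb$. Under MSCQ, the mapping $\nabla f+\widehat N_\Gamma$ is then strongly metrically subregular at $(\yb,0)$ \cite{CHNT}. This gives the following corollary.

\begin{corollary}\label{CorNLP}
At a local minimizer of a $C^2$ nonlinear program with MSCQ and quadratic growth, almost every Lagrange multiplier is noncritical and satisfies the error bound \eqref{EqEB}.
\end{corollary}

The first example shows that the usual choices of a multiplier can all be exceptional.

\begin{example}\label{ExCrit}
Minimize $y_4$ subject to the six constraints $\pm q_j(y)-y_4\le0$, where
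\[q_1=y_1^2-y_2^2,\qquad q_2=y_2^2-y_3^2,\qquad q_3=y_1y_2.\]
MFCQ holds at $\yb=0$. Quadratic growth holds because the $q_j$ have no common nonzero root in $\R^3$. The set $\Lb$ is the unit simplex and $K=\R^3\times\{0\}$. Every $H_\lambda$ has trace zero on $K$, so no single multiplier satisfies the second-order sufficient condition. Let $\sigma_j$ be the difference of the two multipliers belonging to $q_j$. Then $\lambda$ is critical exactly when
\[\sigma_2\big(4\sigma_1(\sigma_2-\sigma_1)-\sigma_3^2\big)=0.\]
This equation holds at all six extreme points of $\Lb$. It also holds at the barycenter, which is both the multiplier of least norm and the analytic center.
\end{example}

The next example shows that Theorem \ref{ThMPCC} fails without strict complementarity, and that Theorem \ref{ThOpt} fails without symmetry.

\begin{example}\label{ExNonsym}
Let $\Gamma=\{y\in\R^5\mid y_1^2-y_5\le0,\ y_2^2-y_5\le0,\ -y_i\le0\ (i\le4)\}$. This is a convex system with a Slater point. Put
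\[\phi(y)=(-y_1+2y_2+y_3,\ \ 2y_1-y_2+y_3,\ \ -y_4,\ \ y_1+y_2-y_3,\ \ 1).\]
At $\yb=0$ the multipliers are the vectors $(\lambda_1,\lambda_2,0,0,0,0)\ge0$ with $\lambda_1+\lambda_2=1$, and $K=\R^4_+\times\{0\}$. With $\sigma:=\lambda_1-\lambda_2\in[-1,1]$, the inclusion in \eqref{EqNoncrit} reads $v_5=0$ and $0\le(v_1,\dots,v_4)\perp w\ge0$, where
\[w=(\sigma v_1+2v_2+v_3,\ \ 2v_1-\sigma v_2+v_3,\ \ -v_4,\ \ v_1+v_2-v_3).\]
For a nonzero solution, the last two entries give $v_4=0$ and $v_1+v_2>0$. Then $w_1+w_2>0$, so $v_1v_2=0$. Up to positive multiples, the nonzero solutions are therefore
\[(1,0,-\sigma,0,0)\ \mbox{ if }\sigma\le0,\qquad(0,1,\sigma,0,0)\ \mbox{ if }\sigma\ge0.\]
The condition $\lambda\in\Lb(v)$ requires $\sigma=1$ for the first vector and $\sigma=-1$ for the second. By \eqref{EqTan} and \cite[Theorem 4E.1]{DR}, the mapping $\phi+\widehat N_\Gamma$ is strongly metrically subregular at $(0,0)$. Yet every multiplier admits a nonzero solution $v$, and $r(tv,(\lambda_1,\lambda_2,tw))=O(t^2)$. Since $\yb$ is an isolated solution, MSCQ for the KKT system fails at every multiplier.
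\end{example}

Finally, strong metric subregularity cannot be weakened to metric subregularity in Theorem \ref{ThOpt}, even if one asks only for MSCQ of the KKT system.

\begin{example}
Minimize $y_2$ subject to $-y_2\le0$ and $-y_2-y_1^4\le0$. MFCQ holds and $\Gamma$ is a half-plane, so the generalized equation is metrically subregular at $\yb=0$. The KKT points are given by $y_2=0$, $\lambda\ge0$, $\lambda_1+\lambda_2=1$ and $\lambda_2y_1=0$. Take $y=(t,0)$, together with $\lambda=\lb$ if $\lb_2>0$ and $\lambda=(1-t,t)$ otherwise. The residual is $O(t^3)$, while the distance to the KKT points is at least $t$ for small $t>0$.
\end{example}

\section{Quadratic convergence for problem (MPEC)}
By Example \ref{ExNonsym} and \cite[Example 1]{GY}, there may be no multiplier at which (MPCC) is well behaved. We therefore use equations which say that {\em all} multipliers persist.

In this section $g=g(x,y)$ may depend on $x$. We put $\Gamma(x):=\{y\mid g(x,y)\le0\}$, and we replace $\widehat N_\Gamma$ by $\widehat N_{\Gamma(x)}$ and $\nabla g$ by $A(z):=\nabla_yg(z)$ in the definitions of $M$, $\Omega$ and $\Lb$. Our assumption on the lower level is that, for some $\kappa>0$,
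\begin{equation}\label{EqRS}
\dist{y,\Gamma(x)}\le\kappa\norm{g(x,y)_+}\quad\mbox{for all $(x,y)$ near $\zb$.}
\end{equation}
This property is called Robinson stability in \cite{GM}. It follows from MFCQ, and it is exactly MSCQ when $g$ does not depend on $x$. By \cite[Theorem 3]{GY}, for $z$ near $\zb$ every $\xi\in\widehat N_{\Gamma(x)}(y)$ has a representation
\begin{equation}\label{EqBMP}
\xi=A(z)^T\lambda,\qquad\lambda\ge0,\qquad\lambda^Tg(z)=0,\qquad\norm\lambda\le\kappa\norm\xi.
\end{equation}

Let $I$ and $J$ be the sets of components of $g$ and $G$ that are active at $\zb\in\Omega$. Put
\[I^+:=\{i\mid\lambda_i>0\mbox{ for some }\lambda\in\Lb\}.\]
Choose $B\subset I^+$ such that the rows of $A_B(\zb)$ form a basis of the row space of $A_{I^+}(\zb)$. For $z$ near $\zb$ let
\[\Pi(z):={\rm Id}-A_B(z)^T\big(A_B(z)A_B(z)^T\big)^{-1}A_B(z)\]
be the orthogonal projector onto $\ker A_B(z)$, with $\Pi={\rm Id}$ if $B=\emptyset$. Define
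\begin{equation}\label{Eqh}
h(z):=\big(g_I(z),\ \ G_J(z),\ \ \Pi(z)\phi(z),\ \ A_{I^+}(z)\Pi(z)\big),
\end{equation}
where the last block is listed entry by entry. Then $h(\zb)=0$. The system $h(z)=0$ need not satisfy any constraint qualification. Its value lies in the following Lipschitz estimate.

\begin{theorem}\label{ThEst}
Assume \eqref{EqRS}. Then for every $z=(x,y)$ near $\zb$ there is $z'=(x,y')$ with
\[\norm{z'-z}+\dist{0,M(z')}\le c\norm{h(z)}.\]
If MSCQ holds for (MPEC) at $\zb$, it follows that $\dist{z,\Omega}\le c\norm{h(z)}$ near $\zb$.
\end{theorem}
\begin{proof}
We may discard the inactive constraints. Put $\varepsilon:=\norm{h(z)}$ and $\xi:=-\phi(z)$. Fix a closed ball $Y$ centered at $\yb$ and a Lipschitz constant $\ell$ of $A(x,\cdot)$ on $Y$ that is valid for all $x$ near $\xb$. Put
\[R:=\kappa(\norm{\phi(\zb)}+1),\qquad\rho:=\ell R+1.\]

{\em Step 1: choice of $y'$.} Let $y'$ minimize
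\[\psi_z(w):=-\xi^T(w-y)+\tfrac\rho2\norm{w-y}^2\quad\mbox{over }w\in\Gamma(x)\cap Y.\]
We claim that $y'\to\yb$ as $z\to\zb$. By \eqref{EqBMP} there is $\lambda\in\Lb\cap R\B$. For $w\in\Gamma(\xb)\cap Y$ we have
\[0\ge\lambda^Tg(\xb,w)\ge-\phi(\zb)^T(w-\yb)-\tfrac{\ell R}2\norm{w-\yb}^2,\]
and so $\psi_{\zb}(w)\ge\frac12\norm{w-\yb}^2$. By \eqref{EqRS}, the sets $\Gamma(x)$ contain points tending to $\yb$, whence $\limsup\psi_z(y')\le0$. Thus $\yb$ is the only cluster point of $y'$, as claimed.

Put $s:=\norm{y'-y}$. For $z$ near $\zb$ the point $y'$ is interior to $Y$, and therefore $\xi-\rho(y'-y)\in\widehat N_{\Gamma(x)}(y')$. This gives $\dist{0,M(z')}\le c(s+\varepsilon)$, so it remains to prove $s\le c\varepsilon$. By \eqref{EqBMP}, applied at $z'$, there is $\lambda'\ge0$ with $\norm{\lambda'}\le R$, $\lambda'^Tg(z')=0$ and
\begin{equation}\label{EqLprime}
\norm{A(z)^T\lambda'-\xi+\rho(y'-y)}\le\ell Rs.
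\end{equation}

{\em Step 2: there is $\lambda\ge0$ such that}
\begin{equation}\label{EqLambda}
\norm{\lambda-\lambda'}\le c(s+\varepsilon),\qquad\norm{A(z)^T\lambda-\xi}\le c\varepsilon.
\end{equation}
The linear program $\max\{-\phi(\zb)^Tv\mid A(\zb)v\le0\}$ has the dual solution set $\Lb$. Put $I^0:=I\setminus I^+$. By the strict complementarity theorem of linear programming, there are $\hat\lambda\in\Lb$ and $v$ with
\[\hat\lambda_{I^+}>0,\qquad A_{I^+}(\zb)v=0,\qquad A_{I^0}(\zb)v<0.\]
The vector $v':=\Pi(z)v$ tends to $v$, so the entries of $A_{I^0}(z)v'$ stay below a negative constant. By \eqref{Eqh}, $\norm{A_{I^+}(z)v'}+|\xi^Tv'|\le c\varepsilon$. Taking the inner product of the vector in \eqref{EqLprime} with $v'$, we find $\norm{\lambda'_{I^0}}\le c(s+\varepsilon)$. Let $\lambda''$ arise from $\lambda'$ by setting these components to zero. Then $\norm{A(z)^T\lambda''-\xi}\le c(s+\varepsilon)$.

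For a vector $\nu$ supported on $I^+$, let $\nu^\sharp$ be obtained by changing its components in $B$ so that $({\rm Id}-\Pi(z))(A(z)^T\nu^\sharp-\xi)=0$. Since $A_B(\zb)$ has full row rank, this is possible with $\norm{\nu^\sharp-\nu}\le c\norm{A(z)^T\nu-\xi}$. Moreover, by \eqref{Eqh},
\[\norm{A(z)^T\nu^\sharp-\xi}=\norm{\Pi(z)(A(z)^T\nu-\xi)}\le c(1+\norm\nu)\varepsilon.\]
We apply this to $\lambda''$ and to $\hat\lambda$. The vector $(\lambda'')^\sharp$ lies within $c(s+\varepsilon)$ of $\lambda'\ge0$. The vector $\hat\lambda^\sharp$ tends to $\hat\lambda$ as $z\to\zb$, so its components in $I^+$ stay above a positive constant. Let $t$ be a sufficiently large fixed multiple of $s+\varepsilon$. Then $t\le1$ for $z$ near $\zb$, and $\lambda:=(1-t)(\lambda'')^\sharp+t\hat\lambda^\sharp$ is nonnegative and satisfies \eqref{EqLambda}.

{\em Step 3.} We have $\lambda^Tg(z')\le0=\lambda'^Tg(z')$ and $\norm{g(z)}\le\varepsilon$. Expanding $g(x,\cdot)$ at $y$ and using \eqref{EqLprime} and \eqref{EqLambda}, we obtain
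\begin{align*}
0\ge(\lambda-\lambda')^Tg(z')&\ge(\lambda-\lambda')^TA(z)(y'-y)-\norm{\lambda-\lambda'}(\varepsilon+\ell s^2)\\
&\ge(\rho-\ell R)s^2-c\varepsilon s-c(s+\varepsilon)(\varepsilon+s^2).
\end{align*}
Here $\rho-\ell R=1$, and $s+\varepsilon\to0$ as $z\to\zb$. Hence $s^2\le c(\varepsilon s+\varepsilon^2)$, which gives $s\le c\varepsilon$.
\end{proof}

Next consider any problem of minimizing $f(z)$ subject to $h(z)=0$, with $C^2$ data and a feasible point $\zb$. Choose an index set $S$ such that the rows of $\nabla h_S(\zb)$ form a basis of the row space of $\nabla h(\zb)$. Put $\alpha:=1$ if $\nabla f(\zb)$ belongs to this space, and $\alpha:=0$ otherwise. We move the other constraints into the objective with weights $a_j$:
\[f_a:=\alpha f+\sum_{j\notin S}a_jh_j.\]
For every $a$, the square system
\begin{equation}\label{EqSquare}
\nabla f_a(z)+\nabla h_S(z)^T\mu=0,\qquad h_S(z)=0
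\end{equation}
has exactly one solution of the form $(\zb,\bar\mu)$.

\begin{theorem}\label{ThWeights}
Let $\zb$ be an essential local minimizer of second order for $f$ subject to $h(z)=0$. Then for almost every $a$ the Jacobian of \eqref{EqSquare} at $(\zb,\bar\mu)$ is nonsingular.
\end{theorem}
\begin{proof}
The claim is clear if $\nabla h_S(\zb)$ is square. Otherwise let $\chi$ be a regular $C^2$ parametrization of the manifold $\{h_S=0\}$ with $\chi(0)=\zb$. The functions $\alpha f\circ\chi$ and $h_j\circ\chi$ have zero gradient at $0$. Denote their Hessians there by $Q_0$ and $Q_j$. Then $Q(a):=Q_0+\sum_{j\notin S}a_jQ_j$ is the reduced Hessian of the Lagrangian in \eqref{EqSquare}. Since $\nabla h_S(\zb)$ has full row rank, it suffices to show that $Q(a)$ is nonsingular.

By Lemma \ref{LemBertini}, for almost every $a$, each $w\in\ker Q(a)$ satisfies $w^TQ_0w=0$ and $w^TQ_jw=0$ for all $j$. Suppose $w\ne0$. If $\alpha=1$, then $f-f(\zb)$ and $h$ are $o(t^2)$ along the curve $\chi(tw)$. If $\alpha=0$, then $b:=\nabla(f\circ\chi)(0)\ne0$, and after changing the sign of $w$ we have $b^Tw\le0$. For large $\gamma$ and small $t>0$, the curve $\chi(tw-\gamma t^2b)$ then satisfies $h=o(t^2)$ and $f\le f(\zb)$. In both cases we obtain a sequence as in \eqref{EqBadSeq}, which is a contradiction.
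\end{proof}

For $f=F$ and $h$ from \eqref{Eqh}, the system \eqref{EqSquare} depends on the unknown point $\zb$ only through the discrete data
\begin{equation}\label{EqData}
I,\quad J,\quad I^+,\quad B,\quad S,\quad\alpha.
\end{equation}
At $\zb$ they can be found by a finite procedure, which we fix once and for all. The sets $I,J$ are read off from $g$ and $G$. The set $I^+$ is found by maximizing each $\lambda_i$ over $\Lb$ with the simplex method and Bland's rule. Finally $B$, $S$ and $\alpha$ are found by Gaussian elimination.

The input of this procedure consists of the values of $\phi,G,g,\nabla F,\nabla\phi,\nabla G,\nabla g,\nabla^2g$ at one point. It performs arithmetic operations and branches according to whether a computed number is negative, zero or positive. Running it {\em at $z$ with tolerance $\tau$} means using the values at $z$ and taking the branch for zero whenever the tested number has modulus at most $\tau$. The numbers themselves are not altered.

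\begin{lemma}\label{LemTol}
Suppose that the input functions are Lipschitz near $\zb$. Then there are $\gamma,\bar\tau>0$ such that the run at $z$ with tolerance $\tau$ returns the same data as the exact run at $\zb$ whenever $\gamma\norm{z-\zb}\le\tau\le\bar\tau$.
\end{lemma}
\begin{proof}
The numbers tested in the exact run are the values at $\zb$ of finitely many rational expressions in the input functions, with denominators that do not vanish at $\zb$. Let $\gamma$ be a common Lipschitz constant of these expressions on a ball $\zb+\delta\B$. Choose $\bar\tau\le\gamma\delta$ smaller than half the modulus of each nonzero tested number. By induction, the two runs take the same branch at every test.
\end{proof}

\begin{algorithm}\label{Alg}
Choose a starting point $z^0$, a tolerance $\tau$, and a weight $a_j$ for each of the $q+p+m+qm$ possible components of \eqref{Eqh}.
\begin{enumerate}
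\item Determine the data \eqref{EqData} at $z^0$ with tolerance $\tau$, and form \eqref{EqSquare} with $f=F$.
\item Let $\mu^0$ minimize $\norm{\nabla f_a(z^0)+\nabla h_S(z^0)^T\mu}$.
\item Apply Newton's method to \eqref{EqSquare}, starting from $(z^0,\mu^0)$.
\end{enumerate}
\end{algorithm}

We can now state the main result.

\begin{theorem}\label{ThNewton}
Let $F,\phi,G$ be $C^{2,1}$, let $g$ be $C^{3,1}$, and assume \eqref{EqRS}. Suppose that MSCQ and quadratic growth hold for (MPEC) at $\zb$, or more generally that $\zb$ is an essential local minimizer of second order. Then there are $\gamma,\bar\tau>0$ such that, for almost every $a$, there is $\delta>0$ with the following property. Whenever
\[\norm{z^0-\zb}\le\delta,\qquad\gamma\norm{z^0-\zb}\le\tau\le\bar\tau,\]
Algorithm \ref{Alg} is well defined and its iterates $(z^k,\mu^k)$ converge Q-quadratically to $(\zb,\bar\mu)$. Each iteration solves one linear system of order at most $2(n+m)$.
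\end{theorem}
\begin{proof}
By Lemma \ref{LemTol}, the first step returns the data belonging to $\zb$. We claim that $\zb$ is an essential local minimizer of second order for $F$ subject to $h(z)=0$. Otherwise there are $z_k\to\zb$ with $t_k:=\norm{z_k-\zb}>0$, $F(z_k)\le F(\zb)+o(t_k^2)$ and $h(z_k)=o(t_k^2)$. Theorem \ref{ThEst} yields points $z_k'=z_k+o(t_k^2)$ with $\dist{0,M(z_k')}=o(t_k^2)$. They form a sequence as in \eqref{EqBadSeq} for (MPEC), contrary to the assumption.

By Theorem \ref{ThWeights}, $(\zb,\bar\mu)$ is a nonsingular solution of \eqref{EqSquare} for almost every $a$. The Jacobian of this system is locally Lipschitz because $F$ and $h$ are $C^{2,1}$. Since $\nabla h_S(\zb)$ has full row rank, $\mu^0\to\bar\mu$ as $z^0\to\zb$. The classical convergence theorem for Newton's method now applies. The bound on the order follows from $|S|\le n+m$.
\end{proof}

Weights drawn from a distribution with a density are admissible with probability one. If a small bound $\eta\ge\norm{z^0-\zb}$ is known, one can take $\tau=\sqrt\eta$. In the generality of Theorem \ref{ThNewton}, some parameter of this kind is unavoidable. Indeed, consider minimizing $x^2$ subject to $\pm x^7\sin(1/x)\le0$. Every feasible point is an essential local minimizer of second order, and these points accumulate at $0$. So no method that depends only on the starting point can converge locally to each of them.

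We record two consequences. The first applies in particular to Examples \ref{ExCrit} and \ref{ExNonsym}, and it needs no weights.

\begin{corollary}\label{CorGE}
Let $\phi=\phi(y)$ be $C^{1,1}$, let $g=g(y)$ be $C^{2,1}$, and let MSCQ hold for $g(y)\le0$ at $\yb$. If $\phi+\widehat N_\Gamma$ is strongly metrically subregular at $(\yb,0)$, then $h_S(y)=0$ is a square system with a nonsingular Jacobian at $\yb$. It can be identified as in Lemma \ref{LemTol}, and Newton's method for it converges locally and Q-quadratically to $\yb$.
\end{corollary}
\begin{proof}
Theorem \ref{ThEst} gives $\norm{y-\yb}\le c\norm{h(y)}$ near $\yb$. Hence $\nabla h(\yb)$ is injective. Moreover $h$ is $C^{1,1}$.
\end{proof}

The second consequence needs no constraint qualification and no strict complementarity. For convex $D$, its assumption is the one certified by the no-gap second-order sufficient condition, in which the Fritz John multiplier may depend on the critical direction \cite{BS,BGYZZ23}.

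\begin{corollary}\label{CorConic}
Let $\zb$ be an essential local minimizer of second order for $f$ subject to $P(z)\in D$. Assume that $f,P$ are $C^{2,1}$ and that $D$ is a finite product of sets of the following kinds: $\{0\}$, $\R_-$, $\{b\in\R^2_+\mid b_1b_2=0\}$, second-order cones, and cones of positive semidefinite matrices. Then the convergence statement of Theorem \ref{ThNewton} holds with $h$ defined block by block as follows.
\begin{itemize}
\item For the first three kinds, take the components that vanish at $\zb$.
\item For a second-order cone block $(b_0,b')$, take the whole block if it vanishes at $\zb$. Take $b_0^2-\norm{b'}^2$ at any other boundary point, and nothing at an interior point.
\item For a matrix block, take the Schur complement of a principal submatrix that is nonsingular at $\zb$ and has maximal size.
\end{itemize}
\end{corollary}
\begin{proof}
In each case $h(\zb)=0$ and $\dist{P(z),D}\le c\norm{h(z)}$ near $\zb$. For a matrix block, note that subtracting the Schur complement from the complementary diagonal block leaves a positive semidefinite matrix. Thus Theorem \ref{ThWeights} applies. The choices defining $h$ are made by finitely many sign tests, so Lemma \ref{LemTol} applies as well. The proof ends like that of Theorem \ref{ThNewton}.
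\end{proof}

Theorem \ref{ThNewton} covers \cite[Example 1]{GY}, because the formula for $F(x,y(x))$ given there shows quadratic growth. Our last example shows that neither the weights nor the last block of \eqref{Eqh} can be omitted from Algorithm \ref{Alg}.

\begin{example}
Let $x\in\R$, $y\in\R^3$ and $\psi(y):=y_1^2(y_2-y_1^2)$. Consider (MPEC) with no upper level constraints and
\[F=y_2+y_1^2,\qquad\phi=(y_1-x,\ y_2,\ 1),\qquad g_1=\psi-y_3,\qquad g_2=-\psi-y_3.\]
At $\zb=0$ the lower level satisfies MFCQ, and $\Lb$ is the unit simplex. MSCQ holds for (MPEC) by \cite[Theorem 5]{GY}, since $H_\lambda=0$ and $\nabla_y\phi$ is positive definite on $\R^2\times\{0\}$.

At a feasible point we have $y_3=|\psi(y)|$ and $y_2=-(\lambda_1-\lambda_2)y_1^2$, where $\lambda_1-\lambda_2$ equals the sign of $\psi(y)$ if $\psi(y)\ne0$. This forces $\psi(y)=0$. So $\Omega$ is the curve
\[x=t+2t^3,\qquad y=(t,t^2,0).\]
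On it $F=2t^2$, and quadratic growth holds.

Take $B=\{1\}$, and let $h_S$ consist of $g_1$ and the first two components of $\Pi\phi$. Then $\alpha=1$, and $\{h_S=0\}$ is a curve parametrized by $y_1$ on which $y_2=-y_1^2$. Thus $F$ vanishes identically on this curve. Along it the second entry of $\nabla g_2\Pi=-2\nabla\psi\,\Pi$ equals $-2y_1^2+O(y_1^3)$, and all other components of $h$ are $O(y_1^3)$. Hence the Jacobian of \eqref{EqSquare} is nonsingular precisely when the weight of that entry is nonzero.
\end{example}

\end{document}
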